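\documentclass[12pt]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\R}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\pair}[1]{\left\langle#1\right\rangle}
\newcommand{\ex}[1]{\mathsf{E}\left[#1\right]}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[The drift MLE for two fractional Brownian motions]
{The drift MLE for two fractional Brownian motions with arbitrary Hurst indices: explicit form and complete expansion of the variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

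\begin{abstract}
We study the maximum likelihood estimator (MLE) of $\theta\in\R$ in the model
$$X(t)=\theta t+\sigma B^{H_1}(t)+B^{H_2}(t),\quad t\in[0,T],$$
with independent fractional Brownian motions of arbitrary Hurst indices $0<H_1<H_2<1$. For every $T>0$ we express the weight function of the MLE through an explicit series, which converges geometrically and uniformly in $T$. We then expand the variance of the MLE to all orders as $T\to\infty$. The first two corrections to the leading term are computed for every pair of indices. They change their form at $H_2-H_1=\frac14$ and at $H_2-H_1=\frac12$.
\end{abstract}
\maketitle

\section{Introduction. Wiener integrals in spectral form}\label{intro}

Suppose that a trajectory of the process
$$X(t)=\theta t+\xi(t),\qquad \xi(t)=\sigma B^{H_1}(t)+B^{H_2}(t),$$
is observed on $[0,T]$. The fractional Brownian motions $B^{H_1}$ and $B^{H_2}$ are independent, the parameters $0<H_1<H_2<1$ and $\sigma>0$ are known, and $\theta\in\R$ is to be estimated. We write $\widehat\theta_T$ for the MLE and $V(T)$ for its variance.

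The case in which one of the two noises is a Wiener process was treated by Cai, Chigansky and Kleptsyna \cite{CCK}. Mishura \cite{Mi} constructed $\widehat\theta_T$ for $H_1>\frac12$, $H_2-H_1>\frac14$ and $T$ outside a countable set. She also established strong consistency and the convergence of $T^{2-2H_2}V(T)$. Mishura and Voronov \cite{MV} extended these results to $\frac12\le H_1<H_2<1$. Mishura, Ralchenko and Shklyar \cite{MRS} proved that for $\frac12<H_1\le\frac34$ and every $T$ the MLE is the integral of a square integrable weight with respect to $X$. The recent paper \cite{MRY} points out that no explicit expression for this weight is available, and computes it numerically. On the asymptotic side, first-order results for stationary noises with a power-like spectral density go back to \cite{Ad,RH}. For $H_1=\frac12$, rates of convergence of the rescaled weight were found in \cite{CK}.

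We go beyond these results in two ways. First, for all $0<H_1<H_2<1$ and all $T>0$, we prove that the weight is square integrable and give a formula for it (Theorems \ref{t:weight} and \ref{t:mle}). Second, we replace the limit theorem for $V(T)$ by a complete asymptotic expansion (Theorem \ref{t:exp}). To display its beginning, put $c_H=\Gamma(2H+1)\sin\pi H$ and
\begin{equation}\label{notation}
\begin{gathered}
\delta=2(H_2-H_1)\in(0,2),\qquad \nu=1-H_2,\qquad
\eps=\frac1T\Big(\frac{\sigma^2c_{H_1}}{c_{H_2}}\Big)^{1/\delta},\\
d_H=\frac{2H\,\Gamma(3-2H)\Gamma(H+\frac12)}{\Gamma(\frac32-H)}.
\end{gathered}
\end{equation}
Then $V(T)=d_{H_2}T^{2H_2-2}(1+\Delta)$, where, as $T\to\infty$,
\begin{equation}\label{table}
\Delta=\begin{cases}
A_1(\delta)\eps^\delta-A_2(\delta)\eps^{2\delta}+o(\eps^{2\delta}),&H_2-H_1<\frac14,\\[3pt]
A_1(\frac12)\eps^{1/2}-\frac{2\nu}{\pi}\,\eps\log\frac1\eps+O(\eps),&H_2-H_1=\frac14,\\[3pt]
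A_1(\delta)\eps^\delta+\frac{4\nu}{\sin(\pi/\delta)}\,\eps+o(\eps),&\frac14<H_2-H_1<\frac12,\\[3pt]
\frac{4\nu}{\pi}\,\eps\big(\log\frac1\eps+1-\Psi(\nu+\frac12)\big)+o(\eps),&H_2-H_1=\frac12,\\[3pt]
\frac{4\nu}{\sin(\pi/\delta)}\,\eps+A_1(\delta)\eps^\delta+o(\eps^\delta),&H_2-H_1>\frac12.
\end{cases}
\end{equation}
Here $\Psi=\Gamma'/\Gamma$ and, with $(x)_n=\Gamma(x+n)/\Gamma(x)$,
\begin{align}
A_1(\delta)&=\frac{4^\delta\,\nu\,\Gamma(1-\delta)\Gamma(\nu+\frac\delta2)}
{\Gamma(1-\frac\delta2)^2\,\Gamma(\nu+1-\frac\delta2)},\label{A1}\\
A_2(\delta)&=A_1(\delta)^2\sum_{n=1}^\infty\Big(1+\frac{2n}{\nu}\Big)
\bigg(\frac{(\frac\delta2)_n(\nu+\frac\delta2)_n}{(1-\frac\delta2)_n(\nu+1-\frac\delta2)_n}\bigg)^2 .\label{A2}
\end{align}
To our knowledge, the complete expansion is new even when one of the indices equals $\frac12$.

We shall need the spectral description of Wiener integrals (see \cite{PT}). For an integrable function $f$ with bounded support let $\widehat f(z)=\int e^{-zt}f(t)\,dt$. For an even weight $w$ and real $f,g$ let
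$$\pair{f,g}_w=\frac1{2\pi}\int_\R\widehat f(i\lambda)\,\widehat g(-i\lambda)\,w(\lambda)\,d\lambda,
\qquad \norm f_w^2=\pair{f,f}_w .$$
Put $s_j=\frac12-H_j$, so that $-\frac12<s_2<s_1=s_2+\frac\delta2<\frac12$. For step functions $f,g$,
\begin{equation}\label{iso}
\ex{\int f\,d\xi\int g\,d\xi}=\pair{f,g}_w,\qquad
w(\lambda)=\sigma^2c_{H_1}|\lambda|^{2s_1}+c_{H_2}|\lambda|^{2s_2}.
\end{equation}
For a compact interval $I$, denote by $\mathcal D_w(I)$ the space of real $f\in L^2(I)$, extended by zero, such that $\norm f_w<\infty$. If $H_1\ge\frac12$, this is the whole real space $L^2(I)$. By Lemma \ref{l:dense}, step functions are dense in $\mathcal D_w[0,T]$ for the norm $\norm\cdot_{L^2}+\norm\cdot_w$. Hence the integral $\int_0^Tf\,d\xi$ and formula \eqref{iso} extend to this space. The integral
$$\int_0^Tf\,dX=\theta\int_0^Tf\,dt+\int_0^Tf\,d\xi$$
is then a mean square limit of linear combinations of the observations, with coefficients that do not depend on $\theta$.

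Section \ref{main} contains the solution of the equation for the weight, the construction of the MLE and the expansion of its variance, in this order. The density lemma and a computation with Bessel functions, which do not use that expansion, are postponed to Section \ref{app}.

\section{Main problem}\label{main}

The likelihood is determined by a function $h_T\in\mathcal D_w[0,T]$ such that
\begin{equation}\label{maineq}
\ex{\xi(t)\int_0^Th_T\,d\xi}=t,\qquad t\in[0,T].
\end{equation}
By the density of step functions, \eqref{maineq} means that $\pair{h_T,f}_w=\int f\,dt$ for all $f\in\mathcal D_w[0,T]$. In particular, there is at most one solution. For $H_1>\frac12$, \eqref{maineq} is the equation of the first kind
$$\int_0^Th_T(u)\Big(\sigma^2H_1(2H_1-1)|t-u|^{2H_1-2}+H_2(2H_2-1)|t-u|^{2H_2-2}\Big)du=1$$
studied in \cite{MRS,MRY}.

We transfer the problem to the interval $I=[-\frac12,\frac12]$. For $\eps\ge0$ put
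$$w_\eps(\lambda)=|\lambda|^{2s_2}\big(1+|\eps\lambda|^\delta\big),$$
and write $\pair{\cdot,\cdot}_\eps$, $\norm\cdot_\eps$ and $\mathcal D_\eps$ for the corresponding scalar product, norm and space on $I$. If $\eps$ is given by \eqref{notation} and $f(t)=g(t/T-\frac12)$, then
\begin{equation}\label{scaling}
\norm f_w^2=c_{H_2}T^{2H_2}\norm g_\eps^2,\qquad \int f\,dt=T\int g\,dt .
\end{equation}
So it suffices to find $h\in\mathcal D_\eps$ and a constant $\kappa\ne0$ with
\begin{equation}\label{scaledeq}
\pair{h,g}_\eps=\kappa\int_Ig\,dt\qquad\text{for all }g\in\mathcal D_\eps .
\end{equation}
We allow $\eps=0$ in \eqref{scaledeq}, since this case describes the limit $T\to\infty$.

The first step is to factorize $w_\eps$. Define $\ell(0)=0$ and
\begin{equation}\label{ell}
\ell(x)=\frac1\pi\int_0^\infty\frac{\log(1+(ux)^\delta)}{1+u^2}\,du,\qquad x>0 .
\end{equation}
This function is familiar from the fluctuation theory of stable processes \cite{Da,Ku}. We prove the properties that we need. Powers and logarithms are principal branches, and $|\arg z|\le\pi$ refers to the plane cut along $(-\infty,0]$ together with the two edges of the cut. The sign $\asymp$ means that the ratio lies between two positive constants.

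\begin{lemma}\label{l:factor}
The function $\ell$ continues analytically to a sector of the Riemann surface of the logarithm that contains $|\arg z|\le\pi$. It has the following properties.
\begin{enumerate}[\rm(i)]
\item $e^{\ell(z)+\ell(-z)}=1+(-z^2)^{\delta/2}$ for $z\notin\R$.
\item $|e^{\ell(z)}|^2\asymp1+|z|^\delta$ for $|\arg z|\le\pi$.
\item $0\le\im\ell(i\lambda)\le\pi\delta/4$ for $\lambda>0$.
\item Let $\mathcal P=\{\delta,2\delta,3\delta,\dots\}\cup\{1,3,5,\dots\}$. There are real $\alpha_a,\beta_a$ such that, for every positive $M\notin\mathcal P$,
\begin{equation}\label{ellexp}
\ell(z)=\sum_{a\in\mathcal P,\;a<M}z^a(\alpha_a+\beta_a\log z)+O(|z|^M),\qquad|\arg z|\le\pi .
\end{equation}
Here $\beta_a=0$ unless $a$ is both a multiple of $\delta$ and an odd integer. Moreover,
\begin{equation}\label{ellcoef}
\begin{gathered}
\alpha_\delta=\frac1{2\cos(\pi\delta/2)}\quad\text{if }\delta\ne1,\qquad
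\alpha_1=\frac1{\sin(\pi/\delta)}\quad\text{if }\frac1\delta\notin\mathbb N,\\
\beta_1=-\alpha_1=\frac{(-1)^n}{\pi n}\quad\text{if }\delta=\frac1n,\ n\in\mathbb N .
\end{gathered}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<\re a<\min(1,\delta)$ we have
$$\int_0^\infty\frac{\log(1+x^\delta)}{x^{a+1}}\,dx=\frac{\pi}{a\sin(\pi a/\delta)},\qquad
\frac1\pi\int_0^\infty\frac{u^a\,du}{1+u^2}=\frac1{2\cos(\pi a/2)}.$$
Mellin inversion gives, for $0<a_0<\min(1,\delta)$,
$$\ell(z)=\frac1{2\pi i}\int_{a_0-i\infty}^{a_0+i\infty}\frac{\pi z^a}{2a\sin(\pi a/\delta)\cos(\pi a/2)}\,da .$$
This integral converges and is analytic for $|\arg z|<\frac\pi2+\frac\pi\delta$, and $\frac\pi2+\frac\pi\delta>\pi$. Moving the line of integration to $\re a=M$, we obtain \eqref{ellexp}, whose terms are the residues with the opposite sign. Logarithms come only from double poles. The first two formulas in \eqref{ellcoef} come from simple poles. If $\delta=1/n$, the integrand at $a=1+t$ equals
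$$\frac{(-1)^{n+1}z^{1+t}}{\pi n\,t^2(1+t)}\big(1+O(t^2)\big),$$
which gives the third formula.

Since $\pi\delta/2<\pi$, formula \eqref{ell} remains valid for $|\arg z|\le\frac\pi2$. For $z=i\lambda$ with $\lambda>0$, the argument of $1+(uz)^\delta$ lies in $[0,\pi\delta/2]$. This proves (iii). Next,
$$\ell(z)=\frac1{2\pi}\int_0^\infty\Big(\frac1{z-iu}+\frac1{z+iu}\Big)\log(1+u^\delta)\,du$$
for $z>0$, and hence for $\re z>0$. So $2\re\ell$ is the Poisson integral of $\log(1+|u|^\delta)$, and $|e^{\ell(i\lambda)}|^2=1+|\lambda|^\delta$. This is (i) on the imaginary axis, and (i) follows by analytic continuation.

Finally, $|1+\zeta|\asymp1+|\zeta|$ for $|\arg\zeta|\le\pi\delta/2$, and
$$\big|\log(1+(u|z|)^\delta)-\log(1+|z|^\delta)\big|\le\delta|\log u| .$$
Therefore \eqref{ell} yields (ii) for $\re z\ge0$. The remaining case of (ii) follows from (i).
\end{proof}

Put $\Phi(z)=z^{s_2}e^{\ell(\eps z)}$ and, for $z\notin\R$,
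$$W(z)=\Phi(z)\Phi(-z)=(-z^2)^{s_2}+\eps^\delta(-z^2)^{s_1},\qquad S(z)=\frac{\Phi(z)}{\Phi(-z)} .$$
Then $W(i\lambda)=w_\eps(\lambda)$, and $S$ is bounded by Lemma \ref{l:factor}(ii). For $y>0$,
\begin{equation}\label{jump}
S(y+i0)-S(y-i0)=2i\rho(\eps y),
\end{equation}
where, by Lemma \ref{l:factor}(i),
\begin{equation}\label{rho}
\begin{aligned}
\rho(y)&=\im\exp\big\{i\pi s_2+\ell(y)-\ell(ye^{-i\pi})\big\}\\
&=e^{2\ell(y)}\,\frac{\cos\pi H_2+y^\delta\cos\pi H_1}{1+2y^\delta\cos(\pi\delta/2)+y^{2\delta}} .
\end{aligned}
\end{equation}
The function $\rho$ is bounded and depends only on $H_1$ and $H_2$. We also use the notation
$$r(y)=e^{-y}\rho(\eps y),\qquad(\mathcal Cm)(z)=\frac1\pi\int_0^\infty\frac{m(y)}{y+z}\,dy,\qquad
q=\max_{j=1,2}|\cos\pi H_j|<1 .$$

\begin{lemma}\label{l:series}
The operator $\mathcal C$ has norm at most $1$ in $L^2(\R_+)$. For all $\eps\ge0$ and $n\ge1$,
\begin{equation}\label{powers}
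\norm{(r\mathcal C)^n}_{L^2(\R_+)\to L^2(\R_+)}\le\norm\rho_\infty\,q^{n-1}.
\end{equation}
Consequently, the equation $m=r\,(1+\mathcal Cm)$ has exactly one solution in $L^2(\R_+)$, namely $m=\sum_{n\ge0}(r\mathcal C)^nr$. The series converges geometrically, uniformly in $\eps$.
\end{lemma}

\begin{proof}
Let $\mathbb H^2$ be the Hardy space of the right half-plane, with squared norm $\frac1{2\pi}\int|f(i\lambda)|^2d\lambda$. The Laplace transform $\mathcal L$ is unitary from $L^2(\R_+)$ onto $\mathbb H^2$. As an operator in $L^2(\R_+)$ it has norm $\sqrt\pi$, by Hilbert's inequality. Hence the restriction map $\mathbb H^2\to L^2(\R_+)$ has norm $\sqrt\pi$, and $\mathcal C=\pi^{-1}\mathcal L^2$ maps $L^2(\R_+)$ to $\mathbb H^2$ with norm $1/\sqrt\pi$. This proves the first assertion.

Define a bounded operator in $\mathbb H^2$ by $Kf=\mathcal C(rf)$. Since $(r\mathcal C)^n=rK^{n-1}\mathcal C$, inequality \eqref{powers} will follow from $\norm K\le q$.

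Rational functions $f\in\mathbb H^2$ are dense in $\mathbb H^2$. Take such an $f$, a point $x>0$ and a constant $\chi$. The function $e^{-z}(S(z)-\chi)f(z)/(x+z)$ is analytic, bounded and $O(|z|^{-2})$ in each of the two right quadrants. Rotating the imaginary half-axes onto $\R_+$ and using \eqref{jump}, we get
$$(Kf)(x)=\frac1{2\pi}\int_\R\frac{e^{-i\lambda}\,(S(i\lambda)-\chi)\,f(i\lambda)}{x+i\lambda}\,d\lambda .$$
Thus $K$ is a multiplication, followed by the reflection $\lambda\mapsto-\lambda$ and by the orthogonal projection onto $\mathbb H^2$. Therefore $\norm K\le\sup_{\lambda\neq0}|S(i\lambda)-\chi|$.

For $\lambda>0$ we have $S(\pm i\lambda)=e^{\pm i\phi}$ with $\phi=\pi s_2+2\im\ell(i\eps\lambda)$. By Lemma \ref{l:factor}(iii), $\phi\in[\pi s_2,\pi s_1]$. Let $\phi_*=\pi\max(|s_1|,|s_2|)<\frac\pi2$ and choose $\chi=\cos\phi_*$. Then
$$|e^{\pm i\phi}-\chi|^2=1-2\cos\phi\cos\phi_*+\cos^2\phi_*\le\sin^2\phi_*=q^2 .$$
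This proves \eqref{powers}. The last assertions follow, because $\norm r_{L^2}\le\norm\rho_\infty$.
\end{proof}

With this $m$, define for $z\notin(-\infty,0]$
\begin{equation}\label{Q}
Q(z)=1+(\mathcal Cm)(z)=1+\sum_{n=1}^\infty\frac1{\pi^n}\int_{\R_+^n}
\frac{r(y_1)\cdots r(y_n)\,dy_1\cdots dy_n}{(z+y_1)(y_1+y_2)\cdots(y_{n-1}+y_n)},
\end{equation}
\begin{equation}\label{G}
G(z)=e^{-z/2}\,\Phi(z)\,Q(z),
\end{equation}
and for $z\notin\R$
\begin{equation}\label{F}
F(z)=\frac{G(-z)-G(z)}{z\,\Phi(z)\Phi(-z)}=\frac{e^{z/2}}{z\,\Phi(z)}\Big(Q(-z)-e^{-z}S(z)Q(z)\Big).
\end{equation}

\begin{theorem}\label{t:weight}
Let $0<H_1<H_2<1$ and $\eps\ge0$. Then $F$ extends to an entire function, the limit $\kappa=\lim_{x\downarrow0}G(x)$ exists, and $\kappa F(0)>0$. The even function
\begin{equation}\label{h}
h(t)=-\frac2\pi\int_0^\infty\frac{\im G(i\lambda)}{\lambda\,w_\eps(\lambda)}\cos\lambda t\,d\lambda,
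\end{equation}
where the integral converges in $L^2$, belongs to $\mathcal D_\eps$ and satisfies $\widehat h=F$ and \eqref{scaledeq}.

In particular, for every $T>0$ and $\eps$ from \eqref{notation}, the unique solution of \eqref{maineq} is
\begin{equation}\label{hT}
h_T(t)=\frac{T^{1-2H_2}}{c_{H_2}\,\kappa}\;h\Big(\frac tT-\frac12\Big)\in L^2[0,T].
\end{equation}
\end{theorem}

\begin{proof}
In this proof $\eps$ is fixed, and the constants $C$ may depend on it. By the Cauchy--Schwarz inequality,
\begin{equation}\label{Cbound}
|(\mathcal Cm)(z)|\le\frac{\norm m_{L^2}}{|\im z|^{1/2}}\quad(z\notin\R),\qquad
|(\mathcal Cm)(z)|\le\frac{\norm m_{L^2}}{|z|^{1/2}}\quad(\re z\ge0).
\end{equation}
By Lemma \ref{l:factor}(ii), $|\Phi(z)|\asymp|z|^{s_2}$ for $|z|\le1$ and $|\Phi(z)|\asymp|z|^{s}$ for $|z|\ge1$. Here $s=s_1$ if $\eps>0$ and $s=s_2$ if $\eps=0$, so $|s|<\frac12$.

\emph{Step 1: $F$ is entire.} The function $m=rQ$ is smooth on $(0,\infty)$. By the Sokhotski--Plemelj formulas, $Q(-z)$ extends continuously to $(0,\infty)$ from above and from below, with jump $2im(y)$. By \eqref{jump}, the function $e^{-z}S(z)Q(z)$ has jump $2ir(y)Q(y)=2im(y)$ as well. So $F$ is continuous, and hence analytic, across $(0,\infty)$. Since $F$ is even, it is analytic in $\CC\setminus\{0\}$. For $0<\tau\le1$, \eqref{Cbound} gives
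$$|F(\tau e^{i\phi})|\le C\tau^{-3/2-s_2}|\sin\phi|^{-1/2}.$$
As $\frac32+s_2<2$, Cauchy's formula with $\tau\to0$ shows that the Laurent coefficients of $z^{-k}$, $k\ge2$, vanish. The coefficient of $z^{-1}$ vanishes because $F$ is even.

\emph{Step 2: $F=\widehat h$ with $0\neq h\in\mathcal D_\eps$.} For $|z|\ge1$ we have
$$|F(z)|\le Ce^{|z|/2}\big(1+|\im z|^{-1/2}\big).$$
The mean value property over discs of radius one gives $|F(z)|\le Ce^{|z|/2}$ in $\CC$. On the imaginary axis, $F(i\lambda)=O(|\lambda|^{-1-s})$. Hence both $|F(i\lambda)|^2$ and $|F(i\lambda)|^2w_\eps(\lambda)$ are integrable. By the Paley--Wiener theorem, $F=\widehat h$ for some $h\in L^2(I)$. The function
$$F(i\lambda)=-\frac{2\im G(i\lambda)}{\lambda\,w_\eps(\lambda)}$$
is real and even. So $h$ is real and even, lies in $\mathcal D_\eps$, and is given by \eqref{h}. Also $h\ne0$, because $z\Phi(z)e^{-z/2}F(z)\to1$ as $z\to\infty$ along the ray $\arg z=\frac\pi4$.

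\emph{Step 3: $G$ has a limit at the origin.} Put
$$U(z)=\frac{z^{2s_2}}{2\cos\pi s_2}+\frac{\eps^\delta z^{2s_1}}{2\cos\pi s_1},\qquad E(z)=G(z)+zU(z)F(z).$$
For $z\notin\R$ we have $U(z)+U(-z)=W(z)$, so \eqref{F} gives $E(-z)=E(z)$. Since $E$ is analytic off $(-\infty,0]$, it extends analytically to $\CC\setminus\{0\}$. For $0<\tau\le1$,
$$|E(\tau e^{i\phi})|\le C\tau^{s_2-1/2}|\sin\phi|^{-1/2}.$$
As $s_2-\frac12>-1$, the singularity at $0$ is removable. Since $zU(z)\to0$, we conclude that $G(z)\to\kappa:=E(0)$ as $z\to0$ in the cut plane. The number $\kappa$ is real, because $G$ is real on $(0,\infty)$.

\emph{Step 4: the equation.} Let $k$ be an even entire function and $0<\tau<R$. By \eqref{F} and symmetry,
$$\frac1{2\pi}\int_{\tau<|\lambda|<R}(Fk)(i\lambda)\,w_\eps(\lambda)\,d\lambda
=-\frac1{\pi i}\int\frac{G(z)k(z)}{z}\,dz,$$
where the last integral is taken upwards over the segments $\{i\lambda:\tau<|\lambda|<R\}$. Apply Cauchy's theorem in the half-annulus $\{\tau<|z|<R,\ \re z>0\}$ and let $\tau\to0$. By Step 3,
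\begin{equation}\label{kappa}
\kappa\,k(0)=\frac1{2\pi}\int_{-R}^R(Fk)(i\lambda)\,\Phi(i\lambda)\Phi(-i\lambda)\,d\lambda
+\frac1\pi\int_{-\pi/2}^{\pi/2}(Gk)(Re^{i\phi})\,d\phi .
\end{equation}
Both sides of \eqref{scaledeq} vanish for odd $g$, so let $g\in\mathcal D_\eps$ be even and take $k=\widehat g$. For $\re z>0$,
$$|e^{-z/2}\,\widehat g(z)|\le\norm g_{L^2}(2\re z)^{-1/2}.$$
Hence the last term of \eqref{kappa} is $O(R^{s-1/2})$. Letting $R\to\infty$, we obtain \eqref{scaledeq}. The choice $g=h$ gives $\kappa F(0)=\norm h_\eps^2>0$. Finally, \eqref{hT} follows from \eqref{scaling}.
\end{proof}

Put $v(\eps)=\kappa/F(0)$. By \eqref{scaledeq} and the Cauchy--Schwarz inequality,
\begin{equation}\label{var}
v(\eps)=\min\Big\{\norm g_\eps^2:\ g\in\mathcal D_\eps,\ \int_Ig\,dt=1\Big\},
\end{equation}
and the minimum is attained at the even function $h/F(0)$. We can now write down the estimator. Let $\mathsf P_\theta$ be the law of $X$ on $C[0,T]$.

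\begin{theorem}\label{t:mle}
Let $0<H_1<H_2<1$ and $T>0$, and let $h_T$ be given by \eqref{hT}. Then
$$\frac{d\mathsf P_\theta}{d\mathsf P_0}=\exp\Big\{\theta\int_0^Th_T\,dX-\frac{\theta^2}2\int_0^Th_T\,dt\Big\},
\qquad\widehat\theta_T=\frac{\int_0^Th_T\,dX}{\int_0^Th_T\,dt}.$$
The error $\widehat\theta_T-\theta$ is centered Gaussian with variance
\begin{equation}\label{V}
V(T)=\Big(\int_0^Th_T\,dt\Big)^{-1}=c_{H_2}T^{2H_2-2}\,v(\eps).
\end{equation}
The process $(\widehat\theta_T)_{T>0}$ has a continuous version, and this version tends to $\theta$ almost surely as $T\to\infty$.
\end{theorem}

\begin{proof}
Let $N(T)=\int_0^Th_T\,d\xi$. By \eqref{maineq}, $\ex{N(T)\xi(t)}=t$ for $t\le T$, and $\ex{N(T)^2}=\int_0^Th_T\,dt$. The Cameron--Martin theorem gives the density, and maximization in $\theta$ gives $\widehat\theta_T$. We have $\widehat\theta_T-\theta=N(T)/\ex{N(T)^2}$, so \eqref{V} follows from \eqref{hT}.

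For $T'<T$, the difference $N(T)-N(T')$ is orthogonal to all $\xi(t)$ with $t\le T'$. Hence $N$ has the finite-dimensional distributions of a Wiener process taken at the times $1/V(T)$. By \eqref{var}, $v$ is a concave function of $\eps^\delta\in(0,\infty)$, so $V$ is continuous. Taking $g=1$ in \eqref{var}, we see that $V(T)\le\sigma^2T^{2H_1-2}+T^{2H_2-2}\to0$. The last assertion now follows from the continuity of the Wiener process and its strong law of large numbers.
\end{proof}

We turn to the main result. The parameter $\eps$ is a singular perturbation in \eqref{scaledeq}, because it multiplies the term of higher order. In the equation of Lemma \ref{l:series}, however, the factor $e^{-y}$ makes the perturbation small in the operator norm. This is what allows an expansion to every order. Let
$$\mathcal E=\{j\delta+k:\ j,k=0,1,2,\dots\}\setminus\{0\}.$$

\begin{theorem}\label{t:exp}
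Let $0<H_1<H_2<1$, and use the notation \eqref{notation}, \eqref{A1}, \eqref{A2}. There are polynomials $p_\gamma$, $\gamma\in\mathcal E$, depending only on $H_1$ and $H_2$, such that for every $M>0$, as $T\to\infty$,
\begin{equation}\label{expansion}
V(T)=d_{H_2}T^{2H_2-2}\Big(1+\sum_{\gamma\in\mathcal E,\;\gamma\le M}\eps^\gamma p_\gamma(\log\eps)+o(\eps^M)\Big).
\end{equation}
If no integer multiple of $\delta$ is an odd integer, then all $p_\gamma$ are constants. Furthermore:
\begin{enumerate}[\rm(a)]
\item if $\delta\ne1$, then $p_\delta=A_1(\delta)$;
\item if $\delta<\frac12$, then $p_{2\delta}=-A_2(\delta)$;
\item if $1/\delta\notin\mathbb N$, then $p_1=4\nu/\sin(\pi/\delta)$;
\item if $\delta=1/n$ with $n\in\mathbb N$, then $p_1(x)=(-1)^n\frac{4\nu}{\pi n}\,x+p_1(0)$, and for $n=1$ we have $p_1(0)=\frac{4\nu}\pi\big(1-\Psi(\nu+\frac12)\big)$.
\end{enumerate}
In particular, \eqref{table} holds.
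\end{theorem}

\begin{proof}
By \eqref{V} and Lemma \ref{l:bessel}(i), the task is to expand $v(\eps)/v(0)$ as $\eps\downarrow0$.

\emph{Step 1: the variance is a holomorphic function of the data.} Let
$$\Omega=\{z:\ 0<|z|\le1,\ |\arg z|<\pi\},\qquad\mathcal B=C_b(0,\infty)\times C_b(\Omega),$$
where $C_b$ is the Banach space of bounded continuous complex functions. Given $(b,\omega)\in\mathcal B$ with $\norm b_\infty<1$, we repeat the construction of Theorem \ref{t:weight} as follows.
\begin{itemize}
\item Put $r(y)=e^{-y/2}b(y)$, $m=(\mathrm{Id}-r\mathcal C)^{-1}r\in L^2(\R_+)$ and $Q=1+\mathcal Cm$.
\item Put $\Phi(z)=z^{s_2}e^{\omega(z)}$. Define $G$ on $\Omega$ by \eqref{G}, and define $F$ at the non-real points of the unit circle by the first formula in \eqref{F}.
\item Define $F$ on the disc $|z|\le\frac12$ as the Cauchy integral of these values.
\item Define $\kappa$ by \eqref{kappa} with $k=1$ and $R=\frac12$.
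\end{itemize}
The inverse operator exists and is holomorphic in $b$, because $\norm{\mathcal C}\le1$. By \eqref{Cbound}, $\mathcal C$ maps $L^2(\R_+)$ boundedly into $L^1$ of the unit circle, and also into the continuous functions on the half-circle $|z|=\frac12$, $\re z\ge0$. The maps $\omega\mapsto e^{\pm\omega}$ are holomorphic in $C_b(\Omega)$, and $|\lambda|^{2s_2}$ is integrable near zero. The remaining operations are bounded and multilinear. Hence $\kappa$ and $F(0)$ are holomorphic functions of $(b,\omega)$.

Put $\mathcal V(b,\omega)=\kappa/F(0)$ and
$$x_\eps=\big(e^{-y/2}\rho(\eps y),\ \ell(\eps z)\big)\in\mathcal B,\qquad\text{so that}\quad
x_0=\big(e^{-y/2}\sin\pi s_2,\ 0\big).$$
Whenever the first component of $x_\eps$ has norm less than one, the construction reproduces the objects of Theorem \ref{t:weight}, and so $\mathcal V(x_\eps)=v(\eps)$. This is the case for $\eps=0$, where $F(0)\ne0$. Thus $\mathcal V$ is holomorphic near $x_0$. Observe that \emph{neither $\mathcal V$ nor $x_0$ depends on $H_1$}.

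\emph{Step 2: existence of the expansion.} The set $\mathcal E$ contains $\mathcal P$, is closed under addition, and has finitely many points in each bounded interval. Fix $M$, and substitute \eqref{ellexp} into the first formula in \eqref{rho}. Expanding the exponential, we find $M'>M$ and polynomials $\rho_\gamma$ such that
$$\Big|\rho(y)-\sin\pi s_2-\sum_{\gamma\in\mathcal E,\;\gamma\le M}y^\gamma\rho_\gamma(\log y)\Big|\le Cy^{M'}$$
for $0<y\le1$. Since $\rho$ is bounded and $M'>M$, the inequality holds for all $y>0$ with a larger $C$. Replace $y$ by $\eps y$ and multiply by $e^{-y/2}$. All the functions $e^{-y/2}y^\gamma(\log y)^j$ with $\gamma>0$, $j\ge0$ are bounded. Using \eqref{ellexp} directly for the second component of $x_\eps$, we obtain
\begin{equation}\label{xexp}
x_\eps=x_0+\sum_{\gamma\in\mathcal E,\;\gamma\le M}\eps^\gamma Z_\gamma(\log\eps)+O(\eps^{M'})\qquad\text{in }\mathcal B,
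\end{equation}
where the $Z_\gamma$ are polynomials with coefficients in $\mathcal B$.

In particular, $x_\eps-x_0=O(\eps^c)$ for some $c>0$, and $v(\eps)=\mathcal V(x_\eps)$ for small $\eps$. Substituting \eqref{xexp} into Taylor's formula for $\mathcal V$ at $x_0$, of order greater than $M/c$, we get \eqref{expansion}. The coefficients of such an expansion are unique, so they do not depend on $M$. If all $\beta_a$ vanish, no logarithm appears at any stage.

\emph{Step 3: the contributions that are linear in $\ell$.} For $\re a>0$ put
$$u_a=\Big(e^{-y/2}y^a\big(\sin\pi s_2-\sin\pi(s_2-a)\big),\ z^a\Big)\in\mathcal B,\qquad
\Lambda(a)=\frac{\mathcal V'(x_0)u_a}{\mathcal V(x_0)} .$$
The map $a\mapsto u_a$ is holomorphic. So $\Lambda$ is holomorphic for $\re a>0$, and it does not depend on $H_1$.

Linearize the exponential in \eqref{rho}. A term $z^a$ in $\ell(z)$ then contributes $\eps^au_a$ to $x_\eps-x_0$. A term $z^a\log z=\partial_az^a$ contributes $\partial_a(\eps^au_a)$. Hence the term of \eqref{ellexp} with exponent $a$ makes the linear contribution
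\begin{equation}\label{linear}
\eps^a\big\{(\alpha_a+\beta_a\log\eps)\Lambda(a)+\beta_a\Lambda'(a)\big\}
\end{equation}
to $v(\eps)/v(0)-1$. Every other contribution arises from a product of at least two terms of \eqref{ellexp}. Its exponent is the sum of their exponents, and it contains $\log\eps$ only if one of these terms contains a logarithm.

The exponent $\delta$ is not such a sum, since $\delta<2\min(1,\delta)$. The exponent $1$ is such a sum only if $\delta=1/n$ with $n\ge2$. In that case all the summands are less than $1$, so the corresponding terms are free of logarithms. Therefore \eqref{linear} is the whole term of order $\eps^\delta$. It is also the whole term of order $\eps$, except that for $\delta=1/n$, $n\ge2$, a constant multiple of $\eps$ has to be added.

\emph{Step 4: computation of $\Lambda$.} Keep $H_2$ fixed and vary $H_1$ so that $\delta$ runs over the interval $(0,\min(\frac12,2H_2))$. For these $\delta$, the coefficient of $\eps^\delta$ equals $A_1(\delta)$ by Lemma \ref{l:bessel}(iii). By \eqref{linear} and \eqref{ellcoef}, it also equals $\Lambda(\delta)/(2\cos(\pi\delta/2))$. The duplication and reflection formulas for $\Gamma$ now give
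$$\Lambda(a)=2\cos\frac{\pi a}2\;A_1(a)
=\frac{2^{a+1}\sqrt\pi\,\nu\,\Gamma(\nu+\frac a2)}{\Gamma(\frac{1+a}2)\Gamma(1-\frac a2)\Gamma(\nu+1-\frac a2)}$$
on this interval. By the identity theorem, the formula holds for all $\re a>0$. Since $\Psi(1)-\Psi(\frac12)=2\log2$, it yields
$$\Lambda(1)=4\nu,\qquad\Lambda'(1)=4\nu\,\Psi(\nu+\tfrac12).$$

Return to an arbitrary $H_1$. Inserting $\Lambda$ and \eqref{ellcoef} into \eqref{linear}, we obtain (a), (c) and (d). Assertion (b) is contained in Lemma \ref{l:bessel}(iii). To get \eqref{table}, take $M=2\delta$ in its first case, $M=1$ in the next three cases, and $M=\delta$ in the last one.
\end{proof}

The theorem shows how much is lost by ignoring the rougher noise. When $\sigma=0$, the MLE is
$$\widetilde\theta_T=\frac{\int_0^T(t(T-t))^{1/2-H_2}\,dX(t)}{\int_0^T(t(T-t))^{1/2-H_2}\,dt},$$
see \cite{NVV}. We compare this estimator with $\widehat\theta_T$ when $\sigma>0$.

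\begin{corollary}
If $H_2-H_1\ge\frac12$, then the weight of $\widetilde\theta_T$ has infinite norm $\norm\cdot_w$. Otherwise, as $T\to\infty$,
$$\frac{\operatorname{Var}\widetilde\theta_T}{\operatorname{Var}\widehat\theta_T}-1\sim
\begin{cases}
A_2(\delta)\,\eps^{2\delta},&H_2-H_1<\frac14,\\[2pt]
\frac{2\nu}\pi\,\eps\log\frac1\eps,&H_2-H_1=\frac14,\\[2pt]
\frac{4\nu}{|\sin(\pi/\delta)|}\,\eps,&\frac14<H_2-H_1<\frac12 .
\end{cases}$$
\end{corollary}

\begin{proof}
By \eqref{scaling} and Lemma \ref{l:bessel}, the norm is infinite for $\delta\ge1$, while for $\delta<1$ we have $\operatorname{Var}\widetilde\theta_T=d_{H_2}T^{2H_2-2}(1+A_1(\delta)\eps^\delta)$. It remains to compare this with \eqref{table}.
\end{proof}

\begin{remark}
Several of the tools above come from earlier work. The passage from an equation with a power kernel on an interval to an equation on $\R_+$ with a kernel of the type $r(y)/(x+y)$ is the technique used for fractional processes by Chigansky, Kleptsyna and their coauthors \cite{CK,ACKM}; see the survey \cite{CKs}. In particular, \cite{ACKM} applies it to a filtering problem with two fractional noises. Series of iterated Hankel operators similar to \eqref{Q} appear in the prediction formulas of Inoue and Kasahara \cite{IK}. The estimate of $\norm K$ is an argument of Helson--Szeg\H{o} type \cite{HS}. The contribution of the present paper consists of formula \eqref{hT}, valid for all indices and all $T$, and of Theorem \ref{t:exp} with its coefficients.
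\end{remark}

\section{Appendix}\label{app}

\begin{lemma}\label{l:dense}
Let $w(\lambda)=a|\lambda|^{2s_2}+b|\lambda|^{2s_1}$ with $a>0$ and $b\ge0$, and let $I$ be a compact interval. Then the smooth functions supported in the interior of $I$ are dense in $\mathcal D_w(I)$ for the norm $\norm\cdot_{L^2}+\norm\cdot_w$. So are the step functions on $I$.
\end{lemma}

\begin{proof}
We may assume that $I$ is centered at zero. Dilations by factors in $[\frac12,2]$ are uniformly bounded in $L^2((1+w)d\lambda)$. They act continuously on continuous functions with compact support, and hence on the whole space. So $f(c\,\cdot)\to f$ as $c\downarrow1$, and the support of $f(c\,\cdot)$ lies in the interior of $I$. Mollifications of $f(c\,\cdot)$ converge to it, by dominated convergence on the Fourier side. Finally, a smooth $f$ is a uniform limit of step functions $f_n$ on $I$ with uniformly bounded variation. Then $|\widehat f_n(i\lambda)|\le C/(1+|\lambda|)$, and dominated convergence applies again because $|s_j|<\frac12$.
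\end{proof}

We use two classical facts about Bessel functions, see \cite[\S3.32 and \S13.41]{Wa}. The first is Gegenbauer's integral. If $\nu>0$ and $C_k^\nu$ is the Gegenbauer polynomial of degree $k$, then for $u>0$
\begin{equation}\label{gegen}
\int_{-1}^1(1-x^2)^{\nu-1/2}C_k^\nu(x)e^{iux}\,dx
=\frac{2^{1-\nu}\pi\, i^k\,\Gamma(2\nu+k)}{k!\,\Gamma(\nu)}\,u^{-\nu}J_{\nu+k}(u).
\end{equation}
The second is the Weber--Schafheitlin formula: for $\alpha+\beta+1>p>0$,
\begin{equation}\label{WS}
\int_0^\infty\frac{J_\alpha(u)J_\beta(u)}{u^p}\,du
=\frac{2^{-p}\,\Gamma(p)\,\Gamma\big(\frac{\alpha+\beta+1-p}2\big)}
{\Gamma\big(\frac{p+1+\alpha-\beta}2\big)\Gamma\big(\frac{p+1+\beta-\alpha}2\big)\Gamma\big(\frac{p+1+\alpha+\beta}2\big)} .
\end{equation}
Let $g_0$ be the multiple of $(\frac14-t^2)^{s_2}$ on $I=[-\frac12,\frac12]$ that has integral one. Part (i) of the next lemma is the known result for a single fractional Brownian motion \cite{NVV}. We include it because the same computation gives it.

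\begin{lemma}\label{l:bessel}
The following statements hold.
\begin{enumerate}[\rm(i)]
\item $v(0)=\norm{g_0}_0^2=d_{H_2}/c_{H_2}$.
\item Let $\eps>0$. Then $\norm{g_0}_\eps^2=v(0)(1+A_1(\delta)\eps^\delta)$ if $\delta<1$, and $\norm{g_0}_\eps=\infty$ if $\delta\ge1$.
\item If $\delta<\frac12$, then $0<A_2(\delta)<\infty$ and, as $\eps\downarrow0$,
$$v(\eps)=v(0)\big(1+A_1(\delta)\eps^\delta-A_2(\delta)\eps^{2\delta}+o(\eps^{2\delta})\big).$$
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $s_2=\nu-\frac12$. By \eqref{gegen}, there are real functions $e_n$, $n\ge0$, each equal to $g_0$ times an even polynomial of exact degree $2n$, such that
$$\widehat e_n(i\lambda)=\sqrt{2\pi(\nu+2n)}\;\lambda^{-\nu}J_{\nu+2n}(\lambda/2),\qquad\lambda>0 .$$
By \eqref{WS} with $p=1$, they are orthonormal for $\pair{\cdot,\cdot}_0$. Letting $\lambda\to0$, we find that $\int e_n\,dt=0$ for $n\ge1$, and that $g_0=c\,e_0$ with
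$$c^2=\frac{16^\nu\,\Gamma(\nu)\Gamma(\nu+1)}{2\pi}=\frac{d_{H_2}}{c_{H_2}} .$$
The last equality follows from the duplication and reflection formulas.

Write $\norm\cdot_\eps^2=\norm\cdot_0^2+\eta\norm\cdot_*^2$, where $\eta=\eps^\delta$ and the star refers to the weight $|\lambda|^{2s_1}$. Since $\int_0^\infty J_\nu(u)^2u^{\delta-1}du$ diverges for $\delta\ge1$, we have $\norm{e_0}_*=\infty$ in that case. For $\delta<1$ all the norms $\norm{e_n}_*$ are finite, and \eqref{WS} with $p=1-\delta$ gives
\begin{align*}
\mu_n:=\pair{e_0,e_n}_*
&=\frac{4^\delta\sqrt{\nu(\nu+2n)}\;\Gamma(1-\delta)\,\Gamma(\nu+n+\frac\delta2)}
{\Gamma(1-\frac\delta2-n)\Gamma(1-\frac\delta2+n)\Gamma(\nu+n+1-\frac\delta2)}\\
&=(-1)^nA_1(\delta)\sqrt{1+\frac{2n}\nu}\;
\frac{(\frac\delta2)_n(\nu+\frac\delta2)_n}{(1-\frac\delta2)_n(\nu+1-\frac\delta2)_n}.
\end{align*}
Thus $\mu_0=A_1(\delta)$ and $\sum_{n\ge1}\mu_n^2=A_2(\delta)$. As $\mu_n^2\asymp n^{4\delta-3}$, this sum is finite for $\delta<\frac12$.

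Suppose now that $\eps=0$ or $\delta<1$. We claim that every even $g\in\mathcal D_\eps$ is a limit in $\norm\cdot_\eps$ of finite linear combinations of the $e_n$ whose integrals converge to that of $g$. By Lemma \ref{l:dense} and symmetrization, we may assume that $g=e_0f$, where $f$ is smooth, even and supported in the interior of $I$. Choose even polynomials $f_k\to f$ in $C^3[-1,1]$, and a smooth function $\zeta$ supported in $(-1,1)$ and equal to one on $I$. The Fourier transform of $\zeta(f_k-f)$ is $o(1)(1+|\lambda|)^{-3}$, uniformly in $\lambda$. Also $|\widehat e_0(i\lambda)|\le C(1+|\lambda|)^{-\nu-1/2}$, and $\nu+\frac12<\frac32$. Taking the convolution, we see that the Fourier transform of $e_0f_k-g$ is $o(1)(1+|\lambda|)^{-\nu-1/2}$, uniformly in $\lambda$. The function $(1+|\lambda|)^{-2\nu-1}w_\eps(\lambda)$ is integrable, so the claim follows.

The minimizer in \eqref{var} is even. By the claim,
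$$v(\eps)=c^2\inf_\varphi\norm{e_0+\varphi}_\eps^2,$$
where $\varphi$ runs over the finite linear combinations of $e_1,e_2,\dots$. For $\eps=0$ this gives $v(0)=c^2$, which proves (i). Then (ii) follows from the value of $\norm{e_0}_*$ found above.

For $\eps>0$ and $\delta<\frac12$, write $\varphi=\eta\sum_{n\ge1}y_ne_n$. Then
$$\frac{v(\eps)/v(0)-1-\mu_0\eta}{\eta^2}
=\inf_{y}\Big\{\sum_{n\ge1}(y_n^2+2\mu_ny_n)+\eta\,\Big\Vert\sum_{n\ge1}y_ne_n\Big\Vert_*^2\Big\},$$
where $y$ runs over the finitely supported sequences. The right-hand side is nondecreasing in $\eta$, so its limit as $\eta\downarrow0$ is its infimum over $\eta>0$. Interchanging the two infima, we find that the limit equals
$$\inf_y\sum_{n\ge1}(y_n^2+2\mu_ny_n)=-\sum_{n\ge1}\mu_n^2=-A_2(\delta).$$
This proves (iii).
\end{proof}

\end{document}
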